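# LOW-PASS WINDOWS WITH POSITIVE SPECTRUM ARE EVENTUALLY CHEBYSHEV

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-negativity alone identifies $k$ point sources on $[0,1]$ from $2k+1$ exact samples, provided that the sampled translates of the window form a Chebyshev system. We ask whether a band-limited window can have this property. We consider even windows whose spectrum is a non-negative measure on $[-\Omega,\Omega]$ with infinite support. Suppose that the spectral density is positive almost everywhere in the band, as for the sinc, Fejér and Airy windows. We prove that any $m$ translates centred in $[0,1]$ then form a Chebyshev system on $[0,1]$, once $m$ exceeds a threshold depending on the window. We characterize the spectra in our class for which this conclusion holds at every window width. We also find how many arbitrarily placed samples suffice for the whole class. The number is exactly $2k+\lceil 2\Omega/\pi\rceil$ when $2\Omega/\pi$ is not an integer and $k$ is large in terms of $\Omega$. For every $k$ it is at most $2k+1+O(\Omega\log(2+k/\Omega))$.

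***Index Terms*—** Super-resolution, non-negative measures, Chebyshev systems, band-limited windows, orthogonal polynomials.

## 1. PROBLEM SETUP

Let $I=[0,1]$ and $k\ge1$. We call a measure $k$-sparse if it has the form

$$x=\sum_{i=1}^k a_i\delta_{t_i},\qquad a_i\ge0,\quad t_i\in I. \tag{1}$$

It is observed through a window $\phi$ at distinct locations $s_1,\dots,s_m\in I$, which gives the samples $y_j=\int_I\phi(t-s_j)\,x(\mathrm dt)$. To recover $x$, one solves the following feasibility program over finite measures on $I$:

$$\text{find } z\ge0 \text{ such that } \int_I\phi(t-s_j)\,z(\mathrm dt)=y_j,\quad j=1,\dots,m. \tag{2}$$

Eftekhari, Tanner, Thompson, Toader and Tyagi [1, Proposition 4] show that $x$ is the only solution if $m\ge2k+1$ and the translates form a Chebyshev system on $I$, that is,

$$\det[\phi(t_l-s_j)]_{l,j=1}^m\ne0\quad\text{for all } t_1<\dots<t_m \text{ in } I. \tag{3}$$

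No window recovers every $k$-sparse measure from $2k$ samples. Indeed, some non-zero signed measure on $2k+1$ points then has zero samples, and its positive or its negative part is $k$-sparse.

The example treated in [1] is the Gaussian, which satisfies (3) for every $m$ and on the whole line. The windows of optical instruments are instead band-limited, and the standard ones have zeros, so (3) can fail already for $m=1$. However, the uniqueness result uses (3) only for one value of $m$ and on one bounded interval. This suggests our question: *can a band-limited window that fails (3) for small $m$ satisfy it for large $m$, wherever the samples are placed?* When it does not, we ask how many further samples Program (2) needs.

**Definition 1. (Windows and orders)** Let $\mathcal B_\Omega$ be the class of windows

$$\phi(t)=\int e^{it\omega}\rho(\mathrm d\omega),$$

where the spectrum $\rho$ is a finite, non-negative, even measure on $[-\Omega,\Omega]$ with infinite support. A window is *Chebyshev of order $m$* if (3) holds for all $s_1<\dots<s_m$ in $I$. It is *eventually Chebyshev* if it is Chebyshev of every sufficiently large order.

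### 1.1. Comparison with other techniques

Chebyshev systems underlie the separation-free guarantees of [1, 2, 3, 4, 5]. The usual examples are moments, trigonometric polynomials and totally positive kernels such as the Gaussian. Total positivity on the line cannot cover integrable band-limited windows, because the Fourier transform of a Pólya frequency function has no zeros [6]. Sampling theorems based on total-variation minimization, such as [7], require separated sources with samples near each one. For the sinc window, [8] reconstructs a measure known to be sparse from samples on the Nyquist grid. Here the samples and sources are arbitrary points of $I$, and the competing measures need not be sparse.

Our proofs borrow from other areas. When all samples coalesce and all sources coalesce, (3) becomes a Hankel determinant with an oscillatory weight, studied for a flat spectrum in [9]. The Gaussian limit of these determinants in Section 3.2 is a special case of the central limit theorem of Breuer and Duits [10], and we include a short proof. To treat arbitrary nodes we combine the Harish-Chandra–Itzykson–Zuber formula [11] with Meckes's argument for the approximate normality of Laplace eigenfunctions [12]. The cutoff argument in Section 3.3 is modelled on two-dimensional Liouville theorems such as that of [13]. Lemma 7 adapts the classical count of zeros of exponential sums [14]. To our knowledge, Theorems 2–4 are new.

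## 2. CHEBYSHEV PROPERTY FOR BAND-LIMITED WINDOWS

We begin with spectra that fill the band. Examples are

$$\frac{\sin\Omega t}{t},\qquad \Big(\frac{\sin(\Omega t/2)}{t}\Big)^2,\qquad \Big(\frac{J_1(\Omega t/2)}{t}\Big)^2,$$

whose spectral densities are a constant, a triangle and the self-convolution of a semicircle. For any tuple $T=(t_1,\dots,t_m)$, write

$$\bar t=\frac1m\sum_l t_l,\qquad \operatorname{var}T=\frac1m\sum_l(t_l-\bar t)^2,\qquad V(T)=\prod_{l<j}(t_j-t_l).$$

**Theorem 2. (Spectra that fill the band)** *Let $\phi\in\mathcal B_\Omega$, and suppose that the absolutely continuous part of $\rho$ has positive density almost everywhere on $[-\Omega,\Omega]$. There are constants $c_m>0$ such that, as $m\to\infty$,*

$$\frac{\det[\phi(t_l-s_j)]}{c_mV(S)V(T)}=\exp\Big(-\frac{\Omega^2}{8}\big[(\bar t-\bar s)^2+2\operatorname{var}S+2\operatorname{var}T\big]\Big)+o(1),$$

*uniformly over increasing tuples $S,T\in I^m$. Hence $\phi$ is Chebyshev of every order $m\ge m_0(\phi)$. For any $m\ge\max\{2k+1,m_0(\phi)\}$ sample locations, every $k$-sparse $x$ is the unique solution of Program (2).*

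Thus, for large $k$, the Airy window needs no more exact samples than the Gaussian, however many of its side lobes fit in $I$.

To treat general spectra, let $p_0,p_1,\dots$ be the orthonormal polynomials of $\rho$. Since $\rho$ is even, they satisfy

$$\omega p_n=\beta_{n+1}p_{n+1}+\beta_np_{n-1},$$

with $\beta_0=0$ and $0<\beta_n\le\Omega$ for $n\ge1$.

**Theorem 3. (Characterization for general spectra)** *For $\phi\in\mathcal B_\Omega$, the following are equivalent.*

*(i) For every width $\sigma>0$, the window $\phi(\cdot/\sigma)$ is eventually Chebyshev.*

*(ii) $\beta_{n+1}-\beta_n\to0$ as $n\to\infty$.*

Spectral gaps are therefore an obstruction. To see this, let $\beta=\limsup\beta_n$. The tails of the Jacobi matrix of $\rho$ have norm at most $2\beta+o(1)$. Under (ii), there are arbitrarily long stretches on which $\beta_n$ is arbitrarily close to $\beta$, and truncated plane waves on these stretches are approximate eigenvectors. The essential spectrum, which is the set of accumulation points of $\operatorname{supp}\rho$, is then exactly $[-2\beta,2\beta]$. So (i) fails whenever this set is not an interval, as for a band-pass window.

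Such windows still allow recovery with a few more samples. Let $m^*(k,\Omega)$ be the least $m$ such that $x$ is the unique solution of Program (2) for every $\phi\in\mathcal B_\Omega$, every set of $m$ sample locations in $I$ and every $k$-sparse $x$.

**Theorem 4. (Number of samples)** *Let $k\ge1$ and $\Omega>0$.*

*(a) $m^*(k,\Omega)\ge 2k+\lceil2\Omega/\pi\rceil$.*

*(b) There is $k_0(\Omega)$ such that $m^*(k,\Omega)\le2k+\lfloor2\Omega/\pi\rfloor+1$ for all $k\ge k_0(\Omega)$.*

*(c) If $\Omega\le\pi/2$, every window in $\mathcal B_\Omega$ is Chebyshev of every order. Consequently, $m^*(k,\Omega)=2k+1$ if and only if $\Omega\le\pi/2$.*

*(d) $m^*(k,\Omega)\le2k+1+C\,\Omega\log(2+k/\Omega)$, where $C$ is a universal constant.*

The bounds in (a) and (b) agree unless $2\Omega/\pi$ is an integer, in which case they differ by one. We do not estimate $m_0(\phi)$ or $k_0(\Omega)$, and we make no claim about the amplification of noise. For $\Omega>\pi/2$, the threshold $m_0(\phi)$ cannot be bounded in terms of $\Omega$ alone, because the windows constructed for (a) satisfy the hypothesis of Theorem 2.

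Theorems 2 and 3 are proved in Section 3, and Theorem 4 in Section 4.

## 3. DETERMINANTS OF LARGE ORDER

### 3.1. Reduction to one variable

For $T,\boldsymbol\omega\in\mathbb R^m$, define

$$H(T,\boldsymbol\omega)=\int_{U(m)}\exp\big(i\operatorname{tr}[\operatorname{diag}(T)\,U\operatorname{diag}(\boldsymbol\omega)\,U^*]\big)\,\mathrm dU,$$

where $\mathrm dU$ is Haar probability measure. The Harish-Chandra–Itzykson–Zuber formula [11] states that

$$\det[e^{it_l\omega_j}]=\frac{i^{m(m-1)/2}}{\prod_{p<m}p!}\,V(T)V(\boldsymbol\omega)H(T,\boldsymbol\omega).$$

Let $\mathbb E_m$ denote expectation for the probability measure proportional to $V(\boldsymbol\omega)^2\rho^{\otimes m}$. Andréief's identity gives

$$\det[\phi(t_l-s_j)]=c_mV(S)V(T)D_m(S,T),\qquad D_m(S,T)=\mathbb E_m\big[H(T,\boldsymbol\omega)\overline{H(S,\boldsymbol\omega)}\big], \tag{4}$$

where $c_m>0$ depends only on $m$ and $\rho$. The function $D_m$ is real and continuous on all pairs of tuples, including those with repeated entries. At $S=(s,\dots,s)$ and $T=(t,\dots,t)$ it equals $\tau_m(t-s)$, where

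$$\tau_m(u)=\mathbb E_m\,e^{iu(\omega_1+\dots+\omega_m)}.$$

This is an even entire function with $\tau_m(0)=1$. Finally, put

$$v_m=\frac1m\sum_{n<m}\int\omega^2p_n^2\,\mathrm d\rho=\frac1m\sum_{n<m}(\beta_n^2+\beta_{n+1}^2)\le\Omega^2.$$

**Proposition 5. (Determinant asymptotics)** *For $\phi\in\mathcal B_\Omega$, $m\ge2$ and $S,T\in I^m$,*

$$D_m(S,T)=\tau_m(\bar t-\bar s)\,e^{-v_m(\operatorname{var}S+\operatorname{var}T)/2}+O(m^{-1/2}),$$

*with an implied constant depending only on $\Omega$.*

*Proof.* Fix $\boldsymbol\omega\in[-\Omega,\Omega]^m$, and let $A$ and $B$ be the traceless parts of $\operatorname{diag}(T)$ and $\operatorname{diag}(\boldsymbol\omega)$. Write $E$ for Haar expectation and $Y=\operatorname{tr}(AUBU^*)$. Then

$$H(T,\boldsymbol\omega)=e^{i\bar t\sum_j\omega_j}\,Ee^{iY}.$$

Conjugation acts irreducibly on the traceless Hermitian matrices, so Schur orthogonality gives

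$$v:=EY^2=\frac{\operatorname{tr}A^2\operatorname{tr}B^2}{m^2-1}=\operatorname{var}T\operatorname{var}\boldsymbol\omega+O(m^{-2}).$$

Give $U(m)$ the Hilbert–Schmidt metric. For an orthonormal basis $\{\xi\}$ of the skew-Hermitian matrices and any traceless $X$, we have $\sum_\xi[\xi,[\xi,X]]=-2mX$. Hence the Laplacian of $Y$ is $-2mY$. Set

$$\Gamma=\frac{|\nabla Y|^2}{2m}=\frac{\|[A,UBU^*]\|_{HS}^2}{2m}.$$

Integration by parts gives $E[Yg(Y)]=E[\Gamma g'(Y)]$ for smooth $g$. In particular $E\Gamma=v$, and $f(\lambda)=Ee^{i\lambda Y}$ satisfies

$$f'(\lambda)=-\lambda E[\Gamma e^{i\lambda Y}].$$

Differentiating $\Gamma$ gives $|\nabla\Gamma|\le8\|A\|^2\|B\|^2m^{-1/2}$, where the norms are operator norms. The Poincaré inequality on $U(m)$ states that $\operatorname{Var}g\le Cm^{-1}E|\nabla g|^2$ with a universal $C$ [15, Ch. 5]. Thus $\operatorname{Var}\Gamma=O(m^{-2})$, and $f'+\lambda vf=O(1/m)$ on $[0,1]$. Since $f(0)=1$, integration gives $f(1)=e^{-v/2}+O(1/m)$. Therefore

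$$H(T,\boldsymbol\omega)=e^{i\bar t\sum_j\omega_j}e^{-\operatorname{var}T\operatorname{var}\boldsymbol\omega/2}+O(1/m). \tag{5}$$

Under $\mathbb E_m$, the points $\omega_j$ form a determinantal process. Its kernel is the orthogonal projection $K$ onto $\operatorname{span}(p_0,\dots,p_{m-1})$. For bounded real $g$, the sum $\sum_jg(\omega_j)$ therefore has mean $\operatorname{tr}(KgK)$ and variance

$$\operatorname{tr}(Kg^2K)-\operatorname{tr}\big((KgK)^2\big)\le m\|g\|_\infty^2.$$

Taking $g(\omega)=\omega$ and $g(\omega)=\omega^2$ shows that $\mathbb E_m|\operatorname{var}\boldsymbol\omega-v_m|=O(m^{-1/2})$. Insert this and (5) into (4). ∎

### 3.2. Proof of Theorem 2 and of sufficiency in Theorem 3

The functions $\tau_n$ obey the classical Toda equation.

**Lemma 6. (Toda equation)** *With $\tau_0=1$, for $n\ge1$ and $u\in\mathbb C$,*

$$(\tau_n')^2-\tau_n\tau_n''=\beta_n^2\,\tau_{n+1}\tau_{n-1},\qquad |\tau_n(u)|\le e^{\Omega^2(\operatorname{Im}u)^2/2}. \tag{6}$$

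*Proof.* Let

$$\mathcal D_n(u)=\det\Big[\int\omega^{j+l}e^{iu\omega}\rho(\mathrm d\omega)\Big]_{j,l=0}^{n-1}. \tag{7}$$

Andréief's identity gives $\tau_n=\mathcal D_n/\mathcal D_n(0)$, and the Desnanot–Jacobi identity gives $(\mathcal D_n')^2-\mathcal D_n\mathcal D_n''=\mathcal D_{n+1}\mathcal D_{n-1}$. The equation follows from the standard formula $\beta_n^2=\mathcal D_{n+1}(0)\mathcal D_{n-1}(0)/\mathcal D_n(0)^2$.

For real $y$, put $\Lambda(y)=\log\tau_n(-iy)$. The same formulas show that $\Lambda''(y)$ is the square of the $n$th off-diagonal recurrence coefficient of $e^{y\omega}\rho$. Hence $\Lambda''\le\Omega^2$. The bound follows because $\Lambda(0)=\Lambda'(0)=0$ and $|\tau_n(u)|\le\tau_n(i\operatorname{Im}u)$. ∎

By Montel's theorem and a diagonal argument, every sequence of orders tending to infinity has a subsequence $m_i$ along which

$$\beta_{m_i+n}\to\alpha_n,\qquad \tau_{m_i+n}\to\theta_n\ \text{ locally uniformly on }\mathbb C, \tag{8}$$

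for every $n\in\mathbb Z$. The $\theta_n$ are even, satisfy $\theta_n(0)=1$, and obey (6) with $\alpha_n$ in place of $\beta_n$.

Assume (ii). Then all $\alpha_n$ equal a common value $\alpha$. Differentiating the equation in (6) repeatedly at $0$ determines all Taylor coefficients of all $\theta_n$ from $\theta_n(0)=1$ and $\theta_n'(0)=0$. Since $\theta_n(u)=e^{-\alpha^2u^2/2}$ is a solution, it is the only one. As the sequence of orders was arbitrary,

$$\tau_m(u)-e^{-\beta_m^2u^2/2}\to0\quad\text{uniformly on }[-1,1]. \tag{9}$$

Because $\beta_m^2$ and $v_m$ are at most $\Omega^2$, Proposition 5 now gives $D_m>0$ on $I^m\times I^m$ for all large $m$. By (4), $\phi$ is eventually Chebyshev. Dilating the window divides every $\beta_n$ by $\sigma$ and so preserves (ii). This proves (i).

Under the hypothesis of Theorem 2, Rakhmanov's theorem [16] states that $\beta_n\to\Omega/2$. Then $v_m\to\Omega^2/2$, and the asymptotic formula follows from (4), (9) and Proposition 5. Uniqueness follows from [1, Proposition 4]. ∎

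### 3.3. Proof of necessity in Theorem 3

Assume (i). It suffices to show that $(\alpha_n)$ is constant in every limit (8). Constants denoted by $C$ in this section depend only on $\Omega$.

*Step 1: each $\theta_n$ is positive on $\mathbb R$.* Fix $R>0$. By (i) with $\sigma=1/R$, for large $m$ the function $D_m$ has no zero on the connected set of pairs of increasing tuples in $[0,R]$. It is close to $1$ when all nodes are close together, so it is positive on that set.

For $h>0$, put $d_m(u)=\det[\phi(u+(l-j)h)]_{l,j=1}^m$, an even function of $u$. For large $m$ and $|u|+mh\le R$, all determinants in the Desnanot–Jacobi identity

$$d_m(u)^2-d_m(u+h)\,d_m(u-h)=d_{m+1}(u)\,d_{m-1}(u)$$

are positive. In this range the sequence $j\mapsto d_m(jh)$ is therefore positive, even and log-concave, so it decreases for $j\ge0$.

By (4), $d_m(u)/d_m(0)\to\tau_m(u)$ locally uniformly as $h\to0$. Thus $\tau_m$ is non-negative and non-increasing on $[0,R)$. Since $R$ was arbitrary, each $\theta_n$ has these properties on $[0,\infty)$. A real zero would force $\theta_n$ to vanish on a half-line, contradicting analyticity and $\theta_n(0)=1$.

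*Step 2: a growth bound.* On the real line, define

$$F_n=-\log\theta_n,\qquad A_n=F_n''=\alpha_n^2\,\frac{\theta_{n+1}\theta_{n-1}}{\theta_n^2}\ge0. \tag{10}$$

Apply the two-constants theorem to $\theta_n$ in the disc $|u|<3R$ slit along $[R,2R]$. The harmonic measure of the slit at $0$ is a universal constant $\kappa>0$. On the slit $|\theta_n|\le\theta_n(R)$, and on the circle we use (6). This gives

$$0=\log\theta_n(0)\le-\kappa F_n(R)+\tfrac92\Omega^2R^2.$$

Hence $0\le F_n(R)\le CR^2$. By convexity,

$$\int_{-R}^RA_n\,\mathrm du=2F_n'(R)\le\frac{2F_n(2R)}{R}\le CR\qquad(n\in\mathbb Z,\ R>0). \tag{11}$$

*Step 3: a Liouville argument.* Write $\Delta X_n=X_{n+1}-2X_n+X_{n-1}$. If $\alpha_n>0$, then (10) gives $(\log A_n)''=-\Delta A_n$. If $\alpha_n=0$, then $A_n\equiv0$. Put

$$L_n=\log(1+A_n),\qquad G(a)=a-\log(1+a),\qquad G_n=G(A_n).$$

The function $G$ is strictly convex, and $0\le L_n,G_n\le A_n$. Differentiation gives $L_n''=(L_n')^2/A_n-G'(A_n)\Delta A_n$, where the quotient is read as $0$ if $\alpha_n=0$. Consequently

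$$L_n''+\Delta G_n=Q_n, \tag{12}$$

where

$$Q_n=\frac{(L_n')^2}{A_n}+\sum_{\pm}\Big[G(A_{n\pm1})-G(A_n)-G'(A_n)(A_{n\pm1}-A_n)\Big].$$

Each of the three terms of $Q_n$ is non-negative.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $R,\lambda\ge1$, multiply (12) by $\chi(u/R)\chi(n/(\lambda R))$, integrate in $u$ and sum over $n$. Only $O(\lambda R)$ indices contribute. Summing by parts twice and using (11), the contribution of $\Delta G_n$ is at most

$$C(\lambda R)^{-2}\cdot\lambda R\cdot R=C/\lambda.$$

Integrating by parts twice bounds the contribution of $L_n''$ by $C\lambda$. Taking $\lambda=1$ and $R\to\infty$ shows that $\sum_n\int Q_n<\infty$.

Now integrate the $L_n''$ term by parts only once. Since $|L_n'|\le\sqrt{A_nQ_n}$, the Cauchy–Schwarz inequality and (11) bound it by

$$\frac CR\,(\lambda R^2)^{1/2}\Big(\sum_n\int_{|u|\ge R}Q_n\,\mathrm du\Big)^{1/2}.$$

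For fixed $\lambda$, this tends to zero as $R\to\infty$. Therefore $\sum_n\int Q_n\le C/\lambda$ for every $\lambda\ge1$, so every $Q_n$ vanishes identically. Strict convexity of $G$ gives $A_{n+1}=A_n$. At $u=0$ this says $\alpha_{n+1}^2=\alpha_n^2$. ∎

## 4. NUMBER OF SAMPLES FOR GENERAL SPECTRA

This section proves Theorem 4. Write $e_t(\omega)=e^{it\omega}$, so that $\langle e_t,e_s\rangle=\phi(t-s)$ in $L^2(\rho)$. Given $z\ge0$, put $\mu=z-x$ and

$$M(\omega)=\int_Ie^{it\omega}\mu(\mathrm dt).$$

Then $z$ solves Program (2) exactly when

$$\langle M,e_{s_j}\rangle=0,\qquad j=1,\dots,m. \tag{13}$$

Since $\rho$ has infinite compact support, a non-zero entire function is non-zero in $L^2(\rho)$. This applies to $M$ whenever $z\ne x$.

### 4.1. Proof of (a)

Let $m<2k+2\Omega/\pi$ and let $h>0$ be small. Take $s_j=(j-1)h$, and define $\mu$ by

$$M(\omega)=e^{i(1-2kh)\omega}\big(e^{ih\omega}-\cos h\Omega\big)^{2k}.$$

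This measure is supported in $I$ and has $k$ negative atoms. Let $x$ and $z$ be its negative and positive parts. The function $M$ has no zero in the band, and its argument increases across the band by $2\pi k+2(1-2kh)\Omega$.

We claim that every non-trivial real combination of the even functions $g_j=\operatorname{Re}(M\overline{e_{s_j}})$ takes both signs in the band. Such a combination is $\operatorname{Re}(M\bar B)$, where $B$ is a non-zero constant times a product of at most $m-1$ factors $e^{ih\omega}-w$.

If $|w|=1$, the factor is a real function with at most one zero in the band, multiplied by a unimodular function whose argument increases by $h\Omega$. If $|w|\ne1$, the factor has no real zero and its argument increases by at most $\pi+h\Omega$. The latter bound follows by integrating the Poisson kernel in

$$\frac{\mathrm d}{\mathrm d\vartheta}\arg(e^{i\vartheta}-w)=\frac12+\frac{1-|w|^2}{2|e^{i\vartheta}-w|^2}.$$

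Suppose that $n_0$ factors have $|w|=1$. Then $\operatorname{Re}(M\bar B)=b\cos\psi$, with $b$ and $\psi$ real analytic and $b$ having at most $n_0$ zeros in the band. The increase of $\psi$ across the band is at least

$$2\pi k+2(1-2kh)\Omega-(m-1-n_0)\pi-(m-1)h\Omega.$$

For small $h$, chosen independently of $B$, this exceeds $(n_0+1)\pi$. So $\cos\psi$ changes sign at $n_0+1$ or more points. One of them is not a zero of $b$, which proves the claim.

It follows that the convex cone generated by the vectors $(g_j(\omega))_{j=1}^m$, $|\omega|\le\Omega$, is all of $\mathbb R^m$. Hence there is a finitely supported measure $\rho_1\ge0$ in the band with

$$\int g_j\,\mathrm d\rho_1=-\int_{-\Omega}^{\Omega}g_j\,\mathrm d\omega\qquad\text{for all } j.$$

We may symmetrize $\rho_1$, since the $g_j$ are even. For the spectrum $\rho=\mathrm d\omega|_{[-\Omega,\Omega]}+\rho_1$, condition (13) holds although $z\ne x$. ∎

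### 4.2. Proof of (b)

Let $r=\lfloor2\Omega/\pi\rfloor$ and $m=2k+1+r$. Here $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, at a rate depending only on $\Omega$. The distance between two subspaces of equal dimension is the sine of their largest principal angle. Let $\mathcal P_n$ be the space of complex polynomials of degree less than $n$.

*Step 1: a span of exponentials is almost determined by its mean node.* For $T\in I^n$, let $E_T\subset L^2(\rho)$ be spanned by the divided differences $e[t_1],\dots,e[t_1,\dots,t_n]$ of $t\mapsto e_t$. These vanish to orders $0,\dots,n-1$ at $\omega=0$, so they are independent. Thus $E_T$ depends continuously on $T$, and $E_{(t,\dots,t)}=e_t\mathcal P_n$.

By (4) and continuity, the product of the cosines of the principal angles between $E_S$ and $E_T$ is

$$\frac{|D_n(S,T)|}{\sqrt{D_n(S,S)D_n(T,T)}}.$$

For $S=(\bar t,\dots,\bar t)$, Proposition 5 shows that this tends to $1$ uniformly as $n\to\infty$. Hence

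$$\operatorname{dist}(E_T,\ e_{\bar t}\mathcal P_n)=o(1)\qquad(n\ge2k+1). \tag{14}$$

*Step 2: non-negativity places $M$ near such a space.* Suppose that $z\ne x$ solves Program (2). Scale both measures so that $\|M\|=1$. Let $T_0=(t_1,t_1,\dots,t_k,t_k)$ list each source twice, and let $\bar t$ be its mean.

Appending a point $t\in I$ changes the mean by at most $1/(2k+1)$. Also $\|e_a-e_b\|_\infty\le\Omega|a-b|$ on the band. By (14), all the spaces $E_{(T_0,t)}$ are within $o(1)$ of $e_{\bar t}\mathcal P_{2k+1}$, and hence of each other.

Let $\Pi$ be the orthogonal projection onto $E_{T_0}^\perp$, and set $w(t)=\Pi e[T_0,t]$. This vector is non-zero and continuous in $t$, and $E_{(T_0,t)}=E_{T_0}\oplus\mathbb Cw(t)$. It therefore makes an angle $o(1)$ with the line $\mathbb Cw(0)$.

Because $\phi$ is real, $\langle w(t),w(0)\rangle$ is real. For large $k$ it never vanishes, so by continuity it is positive. All $w(t)$ thus lie in a closed convex cone of aperture $o(1)$ around $w(0)$.

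Newton's interpolation formula gives $\Pi e_t=\prod_i(t-t_i)^2\,w(t)$. Consequently

$$\Pi M=\int_I\prod_i(t-t_i)^2\,w(t)\,z(\mathrm dt)$$

lies in the same cone. As $\|\Pi M\|\le1$, the distance from $M$ to $E_{(T_0,0)}$ is $o(1)$. We conclude that

$$\|M-e_{\bar t}P\|=o(1)\quad\text{for some }P\in\mathcal P_{2k+1}. \tag{15}$$

*Step 3: a polynomial of degree $r$ corrects the phase.* We claim that there is $c=c(\Omega)>0$ such that, for every $|u|\le1$, some $Q\in\mathcal P_{r+1}$ satisfies

$$|Q(\omega)|\le1,\qquad\operatorname{Re}\big(e^{iu\omega}Q(\omega)\big)\ge c\qquad(|\omega|\le\Omega). \tag{16}$$

Since $2|u|\Omega<(r+1)\pi$, we can choose $\vartheta$ so that $\cos(u\omega+\vartheta)$ has at most $r$ zeros in the closed band. Let $q_1$ be a real polynomial of degree at most $r$ with the same zeros and signs there. Let $q_2$ be a real polynomial of degree at most $r$ that equals $\sin(u\omega+\vartheta)$ at those zeros. For $Q=e^{i\vartheta}(q_1-i\varepsilon q_2)$,

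$$\operatorname{Re}(e^{iu\omega}Q)=q_1\cos(u\omega+\vartheta)+\varepsilon q_2\sin(u\omega+\vartheta).$$

This is strictly positive on the band for small $\varepsilon>0$. Positivity persists for nearby $u$, so compactness and normalization give (16).

*Step 4: conclusion.* Take $u=\bar s-\bar t$ in (16), and set $B=e_{\bar s}PQ\in e_{\bar s}\mathcal P_m$. By (15) and (16),

$$\|B\|\le1+o(1),\qquad \operatorname{Re}\langle B,M\rangle\ge c-o(1).$$

But $M\perp E_S$ by (13), so (14) gives $\langle B,M\rangle=o(1)$. These statements are incompatible for large $k$. ∎

### 4.3. Proof of (c)

Let $\Omega\le\pi/2$ and $|u|\le1$. If the determinant $\mathcal D_n(u)$ in (7) vanished, some non-zero polynomial $p$ would satisfy $\int|p|^2e^{iu\omega}\mathrm d\rho=0$. The real part of this integral is positive, because $|p|^2\cos u\omega$ is non-negative on the band and has only finitely many zeros there. Thus $\mathcal D_n(u)\ne0$ for every $n$.

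Following Karlin [17, Ch. 2], we apply Pólya's criterion twice. It states that smooth functions $f_1,\dots,f_m$ form a Chebyshev system on an interval if the Wronskian of $f_1,\dots,f_n$ has no zero there for each $n\le m$.

For fixed $s\in I$, the functions $\phi^{(j)}(t-s)$, $0\le j<n$, have Wronskian $\pm\mathcal D_n(t-s)$. The criterion therefore gives $\det[\phi^{(j)}(t_l-s)]\ne0$ for all distinct $t_1,\dots,t_n\in I$. Up to sign, this determinant is the Wronskian in $s$ of the functions $\phi(t_l-s)$. A second application gives (3).

Hence $m^*(k,\Omega)\le2k+1$ for $\Omega\le\pi/2$. The rest of the statement follows from (a). ∎

### 4.4. Proof of (d)

For a finite sequence $c$ of non-zero complex numbers, put

$$W(c)=\frac1\pi\sum_j\big|\operatorname{Arg}(c_j/c_{j-1})\big|,$$

with the principal value of the argument. This equals the average, over $\vartheta\in[0,\pi]$, of the number of sign changes of $\operatorname{Re}(e^{i\vartheta}c_j)$. It is subadditive under termwise products.

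**Lemma 7. (Zeros in a strip)** *Let $F(\zeta)=\sum_{j=0}^nc_je^{i\xi_j\zeta}$, with $c_j\ne0$ and real frequencies $\xi_0<\dots<\xi_n\le\xi_0+\ell$. Then $F$ has at most $W(c)+2\ell R/\pi$ zeros in the strip $|\operatorname{Re}\zeta|\le R$, counted with multiplicity.*

*Proof.* The zeros have bounded imaginary parts. By increasing $R$ slightly and passing to the limit, we may assume that none lies on the boundary of the strip. Apply the argument principle to a rectangle whose height tends to infinity. In the limit, the horizontal sides contribute $2R(\xi_n-\xi_0)\le2\ell R$.

On a vertical side, $\operatorname{Re}(e^{i\vartheta}F(\pm R+iy))$ is a real exponential sum in $y$. By Descartes' rule, it has at most as many zeros as its coefficients $\operatorname{Re}(e^{i\vartheta}c_je^{\pm i\xi_jR})$ have sign changes. Integrating over $\vartheta\in[0,\pi]$ bounds the variation of $\arg F$ on that side by $\pi W(c)+\ell R$. Add the contributions and divide by $2\pi$. ∎

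We also use Richter's theorem [18]. Given a finite positive measure on a measurable set and finitely many integrable functions, there is a finitely supported positive measure on that set giving them the same integrals.

Suppose that $z\ne x$ solves Program (2). Apply Richter's theorem to the part of $z$ away from the sources, preserving its mass and its samples. We may then assume that $\mu\ne0$ is finitely supported. Its weights have at most $2k$ sign changes.

List the zeros $\zeta_1,\zeta_2,\dots$ of $M$, with multiplicity, in order of increasing $|\operatorname{Re}\zeta_j|$. Lemma 7 gives

$$|\operatorname{Re}\zeta_j|\ge j-2k. \tag{17}$$

Set $R=2k+2\Omega$ and $J=2k+\lceil2R\rceil$, and factor

$$M(\omega)=M_0(\omega)\prod_{j\le J}(\omega-\zeta_j),$$

omitting any factors for which there is no corresponding zero. By (17), $M_0$ has no zero on $[-R,R]$. Below, $C$ denotes universal constants. We first show that

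$$|\operatorname{Im}(M_0'/M_0)|\le C\quad\text{on }[-R,R]. \tag{18}$$

For each $\vartheta$, the function $2\operatorname{Re}(e^{i\vartheta}e^{i\omega}M(\omega))$ of real $\omega$ is an exponential sum with frequencies in $[-2,-1]\cup[1,2]$. Its coefficients have $W\le4k+1$. By Lemma 7, it has at most $CR$ zeros in $[-R,R]$. Integrating this count over $\vartheta$ gives

$$\int_{-R}^R|1+\operatorname{Im}(M'/M)|\,\mathrm d\omega\le CR.$$

Each removed linear factor changes this integral by at most $\pi$, and $J\le CR$. So $|\operatorname{Im}(M_0'/M_0)|$ has average at most $C$ on $[-R,R]$. On the same interval, Hadamard's factorization and (17) give

$$|(M_0'/M_0)'|\le\sum_{j>J}|\omega-\zeta_j|^{-2}\le C/R.$$

These two bounds imply (18).

Next apply Richter's theorem to the restriction of $\rho$ to $\{M\ne0\}$, preserving its mass and the integrals in (13). We obtain points $\omega_0<\dots<\omega_n$ in the band and weights $\rho_l>0$ such that the non-zero exponential sum

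$$s\mapsto\sum_l\rho_lM(\omega_l)e^{-is\omega_l}$$

vanishes at all $m$ samples. Lemma 7 yields

$$m\le W\big((M(\omega_l))_l\big)+4\Omega/\pi.$$

By (18), the factor $M_0$ contributes at most $C\Omega$ to $W$. The factor $\omega-\zeta_j$ contributes at most $1/\pi$ times the angle that the band subtends at $\zeta_j$. This contribution is always at most $1$. When $j-2k\ge2\Omega$, it is at most $2\Omega/(j-2k)$ by (17). Therefore

$$m\le2k+\sum_{j=1}^{\lceil2R\rceil}\min\{1,2\Omega/j\}+C\Omega\le2k+C\,\Omega\log(2+k/\Omega).$$

Any larger number of samples forces $z=x$. ∎
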